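# Trading Depth for Width in Neural Networks with Circulant Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU layer of width $n$ and rank $k$ can be approximated by $4k+1$ complex diagonal-circulant layers of width $n$, provided that $k$ divides $n$. In this paper, we determine the depth required at every width, up to an additive constant per layer. We prove that every real $p\times q$ layer of rank $k$ is computed exactly, on any compact set, by $\lceil k(p+q-k)/(2N)\rceil+9$ real diagonal-circulant layers of any width $N\ge\max(p,q)$. We also show that the leading term is optimal, for deep networks as well as single layers, even if one only asks for arbitrarily good approximation. In particular, the dependence of the depth on the rank can be removed entirely while keeping the same order of parameters.

## 1 Introduction

Fully connected layers are expensive to store and to apply. One remedy is to replace each weight matrix by the product of a diagonal and a circulant matrix (Cheng et al., 2015; Moczulski et al., 2015). At width $N$, such a layer has $2N$ weights and is applied in $O(N\log N)$ operations. One layer of this kind is much weaker than a dense layer, so one needs to know how many must be stacked.

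*The Expressive Power of Deep Neural Networks with Circulant Matrices* (Anonymous, n.d.) gives an answer in terms of rank: $4k+1$ factors approximate an $n\times n$ matrix of rank $k$ when $k$ divides $n$. The factors are complex even if the matrix is real, and they use at least about twice as many parameters as the matrix has degrees of freedom. The bound also gains nothing from additional width. Padding a matrix with zeros leaves its rank unchanged, although every factor then has more parameters.

In this paper, we show that these additional parameters can be used with essentially no waste. If the $L$ weight matrices of a ReLU network have $d$ degrees of freedom in total, then at every admissible width $N$ a real diagonal-circulant network of depth

$$\frac{d}{2N}+O(L)$$

computes the same function on a given compact set. There is no approximation error, and no assumption of divisibility or genericity. We prove a lower bound with the same leading term.

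The construction is a form of Gaussian elimination. A circulant matrix conjugated by a diagonal matrix can perform, in a limit, almost $2N$ elementary column operations arranged in a staircase. We schedule the elimination so that its operations fill such staircases, and remove the limit with the implicit function theorem.

## 2 Related Work

Products of diagonal and circulant matrices were studied by Müller-Quade et al. (1998) and Schmid et al. (2000). The latter proved that they give all square matrices over most fields, including $\mathbb R$. Huhtanen & Perämäki (2015) showed that $2n-1$ factors suffice for a generic complex matrix. The closest work to ours is the rank-based bound of Anonymous (n.d.), which also appears in Araujo et al. (2019). We borrow two of its ideas: treating the two sides of a rank factorization separately, and using large biases to pass a matrix product through ReLUs.

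Related questions have been studied for other classes of factors. Girouard & Quesada (2025) write a unitary matrix of even order $n$ with $2n+5$ phase masks separated by Fourier transforms. Their factors are unitary, which ours are not. Ye & Lim (2016) show that $\lfloor n/2\rfloor+1$ Toeplitz factors suffice generically and $2n+5$ always, and Ju & Kim (2026) study the difference between exact and limiting factorization lengths. In these results the factors have the size of the target.

Larger factors appear in the butterfly products of Dao et al. (2020), which represent general linear circuits with logarithmic overhead. In optics, numerical studies of related layered devices suggest that width and depth can be exchanged (Kulce et al., 2021; Markowitz et al., 2025). We prove a sharp form of this exchange for diagonal and circulant factors.

Several of our tools are standard. Rescaling by powers of a small parameter is the degeneration technique of algebraic complexity (Strassen, 1987). The nonvanishing of the minors of a generic circulant is known from work on Snevily's conjecture (Arsovski, 2011). Recovering weights from linear regions underlies identifiability results for ReLU networks (Rolnick & Kording, 2020; Grillo & Montúfar, 2026), and our oscillation argument is that of Telgarsky (2016).

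## 3 Building compact networks using wide circulant matrices

### 3.1 Preliminaries on diagonal-circulant products

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. We index $N\times N$ matrices by $0,\dots,N-1$, read modulo $N$. A matrix $C$ is *circulant* if $C_{ij}=c_{i-j}$. A *chain of length $m$* is a product

$$D_0C_1D_1\cdots C_mD_m$$

of diagonal matrices $D_i$ and circulant matrices $C_i$ over $\mathbb K$. Lengths add under multiplication and are preserved by transposition. A chain can be lengthened by inserting identity factors on the left.

In this terminology, the known decompositions are as follows.

**Theorem 1** (Huhtanen & Perämäki, 2015; Anonymous, n.d.). *Every $A\in\mathbb C^{n\times n}$ is a limit of products of $2n-1$ alternating circulant and diagonal matrices. If the rank $k$ of $A$ divides $n$, then $4k+1$ such factors suffice, so $A$ is a limit of complex chains of length $2k+1$.*

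The $p\times q$ matrices of rank $k$ form a manifold of dimension $k(p+q-k)$. Our decomposition shows that this number governs the length. Its proof, which does not use Theorem 1, is in Section 6 with the other deferred proofs.

**Theorem 2.** *Let $A\in\mathbb K^{N\times N}$ have rank $k$, with $p$ nonzero rows and $q$ nonzero columns in arbitrary positions. Then $A$ is equal to a chain over $\mathbb K$ of length*

$$\left\lceil\frac{k(p+q-k)}{2N}\right\rceil+8 .$$

*The rightmost diagonal factor can be chosen real and nonnegative.*

Counting both kinds of factors, this is $k(p+q-k)/N+O(1)$. Even for $p=q=N=n$, it replaces $4k+1$ by $2k-k^2/n+O(1)$, and $2n-1$ by $n+O(1)$.

### 3.2 Theoretical properties of wide diagonal-circulant ReLU networks

We now address two questions. How deep must a diagonal-circulant network of a prescribed width be to reproduce a given network? Can it be both shallow and compact? All networks below are real.

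**Definition 1** (ReLU networks). Write $f_{A,b}(x)=\mathrm{ReLU}(Ax+b)$. A *ReLU network* of depth $L\ge1$ and widths $n_0,\dots,n_L$ is a map $f_{A_L,b_L}\circ\dots\circ f_{A_1,b_1}$ with $A_i\in\mathbb R^{n_i\times n_{i-1}}$ and $b_i\in\mathbb R^{n_i}$. With $k_i=\operatorname{rank}A_i$, we put

$$d_i=k_i(n_i+n_{i-1}-k_i),\qquad d=d_1+\dots+d_L .$$

**Definition 2** (DC networks). A *diagonal-circulant network*, or *DC network*, of width $N$ is a ReLU network whose matrices all have the form $DC$, with $D$ diagonal and $C$ circulant of order $N$. To compare it with a map $\mathbb R^{n_0}\to\mathbb R^{n_L}$, we pad the input with zeros and read the first $n_L$ outputs.

Our main result is the following.

**Theorem 3.** *Let $\mathcal N$ be any ReLU network, let $\mathcal X\subset\mathbb R^{n_0}$ be compact, and let $N\ge\max_i n_i$. There is a DC network $\mathcal N'$ of width $N$ and depth*

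$$1+\sum_{i=1}^L\left(\left\lceil\frac{d_i}{2N}\right\rceil+8\right)\ \le\ \frac d{2N}+9L+1$$

*such that $\mathcal N'(x)=\mathcal N(x)$ for all $x\in\mathcal X$.*

A DC network also has biases and nonlinearities, and it need not imitate its target layer by layer. The next result shows that none of this freedom improves the leading term.

**Proposition 4.** *Let $\mathcal X$ be the closed ball of radius $2$ about the origin of the input space.*

*(a) Let $2\le k\le\min(n_0,\dots,n_L)$. There is a ReLU network $\mathcal N$ with these widths, all of whose matrices have rank $k$, with the following property. For every $N\ge\max_i n_i$, if $\mathcal N$ is a uniform limit on $\mathcal X$ of DC networks of width $N$ and depth $m$, then*

$$m\ \ge\ \frac{d-(n_1+\dots+n_{L-1})}{2N}\ \ge\ \frac d{2N}-\frac{L-1}2 .$$

*(b) For $n\ge2$, there is a ReLU network of width $n$ and depth $L$, with matrices of rank one, such that every DC network of width $N\ge n$ and depth $m$ with uniform error less than $1/2$ on $\mathcal X$ satisfies $(N+1)^m\ge n^{L-1}$.*

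These results answer both questions.

**Corollary 1.** *Let $1\le k\le n$ and $2\le n\le N\le n^2$. The least depth at which DC networks of width $N$ reproduce, on compact sets, all ReLU networks of width $n$, depth $L$ and ranks at most $k$ is*

$$\Theta\!\left(L\Big(1+\frac{nk}N\Big)\right),$$

*with absolute constants. At width $N=nk$, depth $9L+1$ and $O(Lnk)$ parameters suffice.*

*Proof.* The upper bounds follow from Theorem 3 and $d_i\le2nk$. Since $N+1\le n^3$, Proposition 4(b) gives $3m\ge L-1$, hence $m\ge L/4$. This settles $k=1$. For $k\ge2$, part (a) gives $m\ge Lnk/(2N)-L/2$. Adding $2m\ge L/2$ yields $m\ge Lnk/(6N)$. □

Theorem 3 also gives a quantitative universal approximation theorem in which both width and depth reduce the error.

**Corollary 2.** *For each $r\ge1$ there is a constant $c_r$ such that the following holds for all $N,m\ge c_r$. Every $1$-Lipschitz function $f:[0,1]^r\to[0,\infty)$ is uniformly approximated, within $c_r(Nm^2\log N)^{-1/r}$, by a DC network of width $N$ and depth $m$.*

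*Proof.* Shen et al. (2022) prove that for $w\ge3^{r+4}r$ and $\ell\ge29+2r$, some ReLU network with at most $\ell$ hidden layers of width at most $w$, and an affine output, approximates $f$ uniformly within $c'_r(w^2\ell^2\log w)^{-1/r}$. As $f\ge0$, a final ReLU does not increase the error.

Take $w=\lfloor\sqrt N\rfloor$ and $\ell=\lfloor(m-1)/9\rfloor-1$. Then $d_i\le n_in_{i-1}\le N$, so Theorem 3 gives depth at most $1+9(\ell+1)\le m$. Identity layers at the end bring the depth to $m$. □

For comparison, a simulation that spends order $w$ layers on each dense layer forces $w\ell=O(m)$. The same argument then gives only $(m^2\log m)^{-1/r}$, however large $N$ is.

## 4 Evaluation of the bounds

Table 1 evaluates the formulas for one layer with $n=1024$ and $k=256$, so that $d=458\,752$. No training experiment is involved. For the earlier bound, we group its $4k+1$ factors into $2k+1$ layers.

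| Construction | Width $N$ | Depth | Lower bound | Weights$/d$ |
|---|---|---|---|---|
| Theorem 1 (complex, approximate) | 1 024 | 513 | – | 2.29 |
| Theorem 3 (real, exact) | 1 024 | 233 | 224 | 1.04 |
| Theorem 3 | 4 096 | 65 | 56 | 1.16 |
| Theorem 3 | 16 384 | 23 | 14 | 1.64 |
| Theorem 3 | 229 376 | 10 | 1 | 10 |

Table 1: Sufficient depth and the lower bound of Proposition 4(a). Biases are not counted as weights.

In general the construction has at most $d+18NL+2N$ weights, which is $(1+o(1))d$ whenever $NL=o(d)$. At $N=n$, it uses at most $k+8$ layers per original layer, plus one layer overall. This is below $2k+1$ once $k\ge8$. For smaller ranks dividing $n$, the earlier complex approximation can be shorter.

## 5 Conclusions

We have shown that real diagonal-circulant networks of any admissible width $N$ reproduce ReLU networks exactly at depth $d/(2N)+O(L)$, and that the leading term is optimal. The best additive constant remains open. Our factors can be badly conditioned, and we make no claim about finding them by training. The sharp lower bound concerns errors tending to zero at fixed size, so it does not exclude smaller networks at a fixed tolerance.

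## References

Anonymous. The expressive power of deep neural networks with circulant matrices. Manuscript under double-blind review, n.d.

A. Araujo, B. Negrevergne, Y. Chevaleyre, and J. Atif. Understanding and training deep diagonal circulant neural networks. arXiv:1901.10255, 2019.

B. Arsovski. A proof of Snevily's conjecture. *Israel Journal of Mathematics*, 182, 2011.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

Y. Cheng, F. X. Yu, R. S. Feris, S. Kumar, A. Choudhary, and S.-F. Chang. An exploration of parameter redundancy in deep networks with circulant projections. In *ICCV*, 2015.

T. Dao et al. Kaleidoscope: An efficient, learnable representation for all structured linear maps. In *ICLR*, 2020.

V. Girouard and N. Quesada. Near-optimal decomposition of unitary matrices using phase masks and the discrete Fourier transform. arXiv:2508.20010, 2025.

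M. Grillo and G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.

M. Huhtanen and A. Perämäki. Factoring matrices into the product of circulant and diagonal matrices. *Journal of Fourier Analysis and Applications*, 21(5), 2015.

J.-H. Ju and T. Kim. Structured matrix factorization length. arXiv:2606.07407, 2026.

O. Kulce, D. Mengu, Y. Rivenson, and A. Ozcan. All-optical synthesis of an arbitrary linear transformation using diffractive surfaces. *Light: Science & Applications*, 10, 2021.

M. Markowitz, K. Zelaya, and M.-A. Miri. Embedding matrices in programmable photonic networks with flexible depth and width. *Optics Letters*, 2025.

M. Moczulski, M. Denil, J. Appleyard, and N. de Freitas. ACDC: A structured efficient linear layer. arXiv:1511.05946, 2015.

J. Müller-Quade, H. Aagedal, T. Beth, and M. Schmid. Algorithmic design of diffractive optical systems for information processing. *Physica D*, 120, 1998.

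D. Rolnick and K. Kording. Reverse-engineering deep ReLU networks. In *ICML*, 2020.

M. Schmid, R. Steinwandt, J. Müller-Quade, M. Rötteler, and T. Beth. Decomposing a matrix into circulant and diagonal factors. *Linear Algebra and its Applications*, 306, 2000.

Z. Shen, H. Yang, and S. Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. *Journal de Mathématiques Pures et Appliquées*, 157, 2022. arXiv:2103.00502.

V. Strassen. Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik*, 375/376, 1987.

M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

K. Ye and L.-H. Lim. Every matrix is a product of Toeplitz matrices. *Foundations of Computational Mathematics*, 16, 2016.

## 6 Supplemental Material: Technical Lemmas and Proofs

A matrix is *totally nonsingular* if its minors of all orders are nonzero. A matrix with $k$ rows and at least $k$ columns has *full spark* if any $k$ of its columns are independent. Smoothness refers to real coordinates, and the parameter $\eta$ is real.

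**Lemma 1** (General position).

*(a) There is a real, totally nonsingular circulant matrix of every order.*

*(b) Let $W\in\mathbb K^{k\times q}$ have rank $k$, and let $C_0\in\mathbb K^{q\times q}$ be totally nonsingular. Then $W\Delta^{-1}C_0^{-1}$ has full spark for some positive diagonal $\Delta$.*

*(c) Let $Y$ and $V$ have $k$ rows, with $Y$ totally nonsingular and $V$ of full spark. Then $[\Theta Y\mid V]$ has full spark for some positive diagonal $\Theta$.*

*Proof.* Finitely many nonzero polynomials are simultaneously nonzero at some point with positive real coordinates. It therefore suffices to show that each relevant minor is a nonzero polynomial.

(a) Treat $c_0,\dots,c_{N-1}$ as variables and induct on the order of the minor, the empty minor being $1$. Choose a variable $c_j$ occurring $u\ge1$ times in the submatrix. Its occurrences lie in distinct rows and distinct columns. The coefficient of $c_j^u$ is, up to sign, the minor obtained by deleting these rows and columns, which is nonzero by induction.

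(b) By Jacobi's complementary minor formula, $C_0^{-1}$ is totally nonsingular. By Cauchy–Binet, the maximal minor on a column set $J$ is

$$\sum_{|I|=k}\det W[:,I]\ \det C_0^{-1}[I,J]\ \prod_{i\in I}\Delta_{ii}^{-1}.$$

The monomials in the $\Delta_{ii}^{-1}$ are distinct, and some $\det W[:,I]$ is nonzero.

(c) Choose $a$ columns $Y'$ of $Y$ and $k-a$ columns $V'$ of $V$. Laplace expansion gives

$$\det[\Theta Y'\mid V']=\sum_{|I|=a}\pm\det Y'[I,:]\ \det V'[I^c,:]\ \prod_{i\in I}\Theta_{ii}.$$

The monomials are distinct and all the minors of $Y'$ are nonzero. Some maximal minor of $V'$ is nonzero because its columns are independent. □

We next describe what a single circulant can do. Fix a position $a$ and integers

$$0=s_0<s_1<\dots<s_B=S,\qquad S+2B\le N,\qquad t\in\{2B-1,2B\}.$$

For $0\le x<S$, call position $a-1-x$ *source $x$*. For $0\le z<t$, call position $a+z$ *target $z$*. These positions are distinct modulo $N$. The associated *staircase* is the set of matrix entries whose row is a source $x$ and whose column is a target $z$, with

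$$s_b\le x<s_{b+1}\quad\text{and}\quad z\in\{2b,2b+1\}\quad\text{for some }b.$$

**Lemma 2** (Staircases). *Let $X$ range over the matrices whose nonzero entries are exactly those of a fixed staircase. There is a smooth matrix function $Q(X,\eta)$ such that $Q(X,0)=I+X$, and $Q(X,\eta)$ is a chain of length one for $\eta\ne0$.*

*Proof.* Write $X(x,z)$ for the entry at source $x$ and target $z$.

*Coefficients.* We first find nonzero numbers $u_x,\gamma_j$ with $X(x,z)=u_x\gamma_{x+z}$ on the staircase. For each $b$, put $\gamma_{s_b+2b}=1$. For $s_b\le x<s_{b+1}$, put successively

$$u_x=\frac{X(x,2b)}{\gamma_{x+2b}},\qquad \gamma_{x+2b+1}=\frac{X(x,2b+1)}{u_x}.$$

If target $2b+1$ is absent, read $X(x,2b+1)$ as $1$. The index ranges $[s_b+2b,\,s_{b+1}+2b]$ are disjoint, so these definitions are consistent. Set all other $\gamma_j$ to $1$. All these numbers are smooth functions of $X$.

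*Exponents.* The integer intervals

$$K_b=[s_b+2b-1,\ s_{b+1}+2b],\qquad 0\le b<B,$$

partition $[-1,S+2B-2]$. Let $\psi=2b$ on $K_b$. Each interval has at least three points, so

$$|\psi(j)-\psi(j')|\le2\lceil|j-j'|/3\rceil\le|j-j'|+1.\tag{1}$$

Define

$$\varphi(j)=\sum_{0\le i<j}\psi(i),\qquad \beta(z)=\frac{z(z-1)}2,\qquad \alpha(x)=\beta(2b)-\varphi(x+2b)\quad(s_b\le x<s_{b+1}),$$

and let $e(x,z)=\beta(z)-\varphi(x+z)-\alpha(x)$ for $0\le z<2B$.

Fix $s_b\le x<s_{b+1}$. Then $e(x,2b)=0$ and

$$e(x,z+1)-e(x,z)=z-\psi(x+z).$$

The three points $x+2b-1$, $x+2b$, $x+2b+1$ lie in $K_b$. The increments at $z=2b-1,\,2b,\,2b+1$, when defined, are therefore $-1,\,0,\,1$. Comparing with these points in (1) gives $\psi(x+z)\le z$ for $z>2b+1$, and $\psi(x+z)\ge z$ for $z<2b-1$. Hence $e(x,z)=0$ for $z\in\{2b,2b+1\}$, and $e(x,z)\ge1$ for every other $z$.

*Factors.* Let $Z$ be the cyclic shift, with $Z_{i,i+1}=1$, and let $\kappa$ be a positive integer. Put

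$$C=I+\sum_{j=0}^{S+2B-2}\gamma_j\,\eta^{2\kappa-\varphi(j)}Z^{j+1}.$$

The powers of $Z$ in this sum lie between $1$ and $N-1$. Let $D$ be diagonal, with entry $u_x\eta^{-\kappa-\alpha(x)}$ at source $x$, entry $\eta^{\kappa-\beta(z)}$ at target $z$, and $1$ elsewhere. Set $Q=DCD^{-1}$.

The diagonal entries of $Q$ are $1$. Its entry at source $x$ and target $z$ is $u_x\gamma_{x+z}\eta^{e(x,z)}$.

For the other entries, let $\sigma$ be $-1$ on sources, $1$ on targets and $0$ elsewhere. The exponent of $\eta$ in a nonzero off-diagonal entry $(i,j)$ is $(2+\sigma(i)-\sigma(j))\kappa$ plus an integer independent of $\kappa$. The coefficient of $\kappa$ is positive unless $i$ is a source and $j$ a target. For large $\kappa$, all these other exponents are positive. Then $Q$ is polynomial in $\eta$, with coefficients smooth in $X$ and constant term $I+X$. □

**Lemma 3** (Replacing columns). *Let $1\le k<N$ and $0\le s\le N$. Suppose that $R\in\mathbb K^{k\times N}$ and $V\in\mathbb K^{k\times s}$ are such that $[R\mid V]$ has full spark. There is an integer $T(s)$, depending only on $s,k,N$, with*

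$$T(s)\le\lceil s/2\rceil,\qquad T(s)<1+\frac{sk+3s+k}{2N},\tag{2}$$

*and there is a smooth function $P(V',\eta)$, defined near $(V,0)$ and with invertible values, such that:*

1. *$P(V',\eta)$ is a chain of length $T(s)$ for $\eta\ne0$;*
2. *$RP(V',0)$ is the matrix $R$ with its first $s$ columns replaced by $V'$.*

*Proof.* If $s=0$ or $k=1$, a diagonal matrix suffices and $T(s)=0$. Assume that $s\ge1$ and $k\ge2$.

*The schedule.* Group the positions $0,\dots,s-1$ into $h=\lceil s/2\rceil$ consecutive pairs. The last pair may have only one member. Each pair must receive $k-1$ sources, after which it is *finished*. We assign sources in rounds.

A round starts with $N$ free slots. Let $a$ be the first position of the first unfinished pair. Visit the unfinished pairs in order, as long as at least three slots are free. A visited pair takes two slots for itself, even if it has only one member. It then takes as many of its missing sources as possible, at one slot each. Throughout the round, sources are handed out in the order $a-1,a-2,\dots$ modulo $N$.

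Every visited pair receives at least one source, so the assignments of a round form a staircase. Since $k+1\le N$, the first pair visited in a round finishes in that round. Only the last one can remain unfinished. In that case no slot is left, and the pair finishes in the next round.

We claim that the $k-1$ sources of a pair are at distinct positions outside the pair. This is clear for a pair visited once. Suppose that the pair starting at position $c$ is visited twice and receives $k_1$ and then $k_2$ sources. Its first round uses all $N$ slots, so its sources there are $c+2,\dots,c+1+k_1$. In the second round they are $c-1,\dots,c-k_2$. As $k_1+k_2=k-1\le N-2$, the claim follows.

*The number of rounds.* Let $T=T(s)$ be the number of rounds. Each round finishes a pair, so $T\le h$. Charge to each pair its $k-1$ source slots and its two own slots in the round where it finishes. The total charge is $h(k+1)$.

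Every round before the last has at least $N-2$ charged slots. Indeed, either it is full and only the two slots of an unfinished pair are uncharged, or all its used slots are charged and at most two are free. The last round has at least three charged slots. Thus

$$(T-1)(N-2)\le h(k+1)-3 .$$

Adding $2(T-1)<2h$ and using $2h\le s+1$ gives

$$2N(T-1)<(s+1)(k+3)-6,$$

which implies (2).

*The column operations.* Write $r_j$ and $v'_j$ for the columns of $R$ and $V'$. For $V'$ near $V$, the matrix $[R\mid V']$ has full spark. We maintain the following invariant between rounds: position $j$ holds $v'_j$ if its pair is finished, and holds $r_j$ if it has never been a target.

A partly processed pair is always a target in the next round, so it is never a source. The schedule therefore determines whether a source $j$ holds $r_j$ or $v'_j$ when it is used.

For a target position $y$, let $w_1,\dots,w_{k-1}$ be the columns so determined for the sources of its pair. By the claim, $v'_y,r_y,w_1,\dots,w_{k-1}$ are $k+1$ different columns of $[R\mid V']$. Any $k$ of them are independent. Hence there is a unique relation

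$$v'_y=\lambda_yr_y+\sum_{i=1}^{k-1}\mu_{y,i}w_i,$$

and all its coefficients are nonzero. They are smooth in $V'$ by Cramer's rule.

At the start of the first round in which $y$ is a target, multiply column $y$ by $\lambda_y$. Add $\mu_{y,i}w_i$ to it in the round where that source is assigned. This preserves the invariant.

Round $j$ thus multiplies the current matrix on the right by $\Lambda_j(I+X_j)$, where $\Lambda_j$ is invertible and diagonal, and the support of $X_j$ is exactly the staircase of the round. Using Lemma 2 for each staircase, set

$$P(V',\eta)=\Lambda_1Q_1(X_1,\eta)\cdots\Lambda_TQ_T(X_T,\eta).$$

Properties 1 and 2 follow. Since $X_j^2=0$, the matrix $P$ is invertible at $(V,0)$, and hence nearby. □

To remove the limit, we use this case of the implicit function theorem:

> $(*)$ If $F$ is smooth near $(V,0)$ and $F(V',0)=V'$, then $F(V',\eta)=V$ has solutions with $\eta\ne0$ arbitrarily close to $(V,0)$.

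**Lemma 4** (One side of a rank factorization). *Let $1\le k<N$ and $E=[I_k\mid0]\in\mathbb K^{k\times N}$. Let $W\in\mathbb K^{k\times N}$ have rank $k$ and vanish outside a set $J$ of $q$ columns.*

*(a) $W=E\Gamma$ for a chain $\Gamma$ of length $T(q)+2$. If $q=N$, then $\Gamma$ can be chosen invertible.*

*(b) $GW=E\Gamma$ for some invertible $G\in\mathbb K^{k\times k}$ and a chain $\Gamma$ of length $T(q-k)+2$.*

*In both cases the rightmost diagonal factor of $\Gamma$ is real and nonnegative.*

*Proof.* Let $C$ be the circulant of Lemma 1(a), and let $C_0$ be its submatrix on the first $q$ rows and the columns $J$. Choose a positive diagonal $\Delta$ such that $V=W[:,J]\Delta^{-1}C_0^{-1}$ has full spark, by Lemma 1(b). Let $\widetilde\Delta$ be the $N\times N$ diagonal matrix equal to $\Delta$ on $J$ and zero elsewhere. Then

$$W=[V\mid0]\,C\widetilde\Delta.\tag{3}$$

(a) By Lemma 1(c), there is a positive diagonal $\Theta$ such that $[R\mid V]$ has full spark, where $R=\Theta EC$. Apply Lemma 3 with $s=q$, and apply $(*)$ to the first $q$ columns of $RP(V',\eta)$. This gives an invertible chain $P$ of length $T(q)$ such that the first $q$ columns of $RP$ are exactly $V$. By (3), we may take

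$$\Gamma=\operatorname{diag}(\Theta,I_{N-k})\;C\,P\,\operatorname{diag}(I_q,0)\;C\widetilde\Delta .$$

If $q=N$, every factor displayed is invertible.

(b) If $q=k$, take $G=V^{-1}$ and $\Gamma=C\widetilde\Delta$, lengthened by identities.

Otherwise write $V=[V_1\mid V_2]$, where $V_2$ is $k\times k$, and put $Y=V_2^{-1}V_1$. The minors of $Y$ are, up to sign, maximal minors of $[Y\mid I_k]=V_2^{-1}V$. So $Y$ is totally nonsingular.

Let $R=EC$, and let $R_2$ consist of its columns $q-k,\dots,q-1$. By Lemma 1(c), choose a positive diagonal $\Theta$ such that $[\Theta Y\mid R_2^{-1}R]$ has full spark. Then $[R\mid\widehat V]$ has full spark, where $\widehat V=R_2\Theta Y$.

Apply Lemma 3 to $R$ and $\widehat V$, with $s=q-k$. Write the first $q$ columns of $RP(V',\eta)$ as $[M_1\mid M_2]$, with $M_2$ square. At $\eta=0$ they equal $[V'\mid R_2]$. Thus $F=R_2M_2^{-1}M_1$ is smooth near $(\widehat V,0)$ and satisfies $F(V',0)=V'$.

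By $(*)$, there is a chain $P$ of length $T(q-k)$ for which $M_2$ is invertible and $M_1=M_2\Theta Y$. With $G=M_2\Theta V_2^{-1}$, we get

$$[M_1\mid M_2\Theta]=M_2\Theta\,[Y\mid I_k]=GV.$$

By (3), we may take $\Gamma=C\,P\,\operatorname{diag}(I_{q-k},\Theta,0)\,C\widetilde\Delta$. □

*Proof of Theorem 2.* The cases $k=0$ and $N=1$ are immediate.

*Case $1\le k<N$.* Write $A=UW$, with $U\in\mathbb K^{N\times k}$ and $W\in\mathbb K^{k\times N}$ of rank $k$. Then $U$ has the same zero rows as $A$, and $W$ has the same zero columns. Lemma 4(b) gives $GW=E\Gamma_2$. Lemma 4(a) then gives $(UG^{-1})^T=E\Gamma_1$. Therefore

$$A=\Gamma_1^T\,(E^TE)\,\Gamma_2 .$$

As $E^TE$ is diagonal, this is a chain. By (2), its length is

$$4+T(p)+T(q-k)<6+\frac{k(p+q-k)+3(p+q)-k}{2N}<\frac{k(p+q-k)}{2N}+9 .$$

The length is an integer, so it is at most $\lceil k(p+q-k)/(2N)\rceil+8$.

*Case $k=N\ge2$.* For a row vector $v\in\mathbb K^{N-1}$ and $\lambda\ne0$, write

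$$G_{v,\lambda}=\begin{pmatrix}I_{N-1}&0\\v&\lambda\end{pmatrix}.$$

Apply Lemma 4(a) to the first $N-1$ rows of $A$, with $q=N$. It gives an invertible chain $\Gamma$ of length at most $\lceil N/2\rceil+2$ with the same first $N-1$ rows as $A$. Hence $A=G_{v,\lambda}\Gamma$ for some $v$ and $\lambda\ne0$. It remains to show that $G_{v,\lambda}$ is a chain of length four.

Let $D=\operatorname{diag}(1,2,\dots,2^{N-1})$. We have

$$D^{-1}(I-2Z)D=I-4Z+(4-2^{2-N})e_{N-1}e_0^T,\qquad (I-4Z)^{-1}=\frac1{1-4^N}\sum_{j=0}^{N-1}4^jZ^j .$$

Consequently

$$D^{-1}(I-2Z)D\,(I-4Z)^{-1}=I+\frac{4-2^{2-N}}{1-4^N}\,e_{N-1}\,(1,4,\dots,4^{N-1}).$$

The left side is an invertible chain of length two. The right side is therefore some $G_{v_0,\lambda_0}$ with no zero in its last row. For invertible diagonal $\Xi$ and $\xi\ne0$,

$$\operatorname{diag}(\Xi^{-1},1)\,G_{v_0,\lambda_0}\operatorname{diag}(\Xi,\xi)=G_{v_0\Xi,\,\lambda_0\xi}.$$

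So every matrix of this form with no zero in its last row is a chain of length two. Write $v=v_1+v_2$, where $v_1$ and $v_2$ have no zero entries. Then $G_{v,\lambda}=G_{v_1,1}G_{v_2,\lambda}$, and $A$ is a chain of length at most $\lceil N/2\rceil+6$.

In both cases the rightmost diagonal factor comes from Lemma 4, so it is nonnegative. □

The next lemma is the bias construction of Anonymous (n.d., Lemma 1). We include its proof for completeness.

**Lemma 5.** *Let $M_1,\dots,M_m\in\mathbb R^{N\times N}$, let $b\in\mathbb R^N$, and let $\mathcal X\subset\mathbb R^N$ be compact. For suitable biases $\beta_j$, the network $f_{M_m,\beta_m}\circ\dots\circ f_{M_1,\beta_1}$ equals $f_{M_m\cdots M_1,\,b}$ on $\mathcal X$.*

*Proof.* For $m=1$, take $\beta_1=b$. Otherwise let $\omega$ bound $\|M_j\cdots M_1x\|_\infty$ for all $j$ and all $x\in\mathcal X$. Put

$$\beta_1=\omega\mathbf 1,\qquad\beta_j=\omega\mathbf 1-\omega M_j\mathbf 1\quad(1<j<m),\qquad\beta_m=b-\omega M_m\mathbf 1 .$$

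By induction, the pre-activation of layer $j<m$ is $M_j\cdots M_1x+\omega\mathbf 1$, which is nonnegative. The last pre-activation is $M_m\cdots M_1x+b$. □

*Proof of Theorem 3.* Pad the matrices, biases and activations $x_0,\dots,x_L$ of $\mathcal N$ with zeros to size $N$. The padded $A_i$ has at most $n_i$ nonzero rows and $n_{i-1}$ nonzero columns. By Theorem 2, $A_i=B_i\Delta_i$, where $\Delta_i$ is diagonal and nonnegative, and $B_i$ is a product of $m_i=\lceil d_i/(2N)\rceil+8$ real matrices of the form $DC$.

Put $\Delta_{L+1}=I$ and $y_i=\Delta_{i+1}x_i$. Nonnegative diagonal matrices commute with ReLU, so

$$y_0=\Delta_1x_0,\qquad y_i=\mathrm{ReLU}(\Delta_{i+1}B_i\,y_{i-1}+\Delta_{i+1}b_i),\qquad y_L=x_L .$$

The matrix $\Delta_{i+1}B_i$ is still a product of $m_i$ matrices of the form $DC$. For $i=1$, the factor $\Delta_1=\Delta_1I$ adds one more. Apply Lemma 5 to each of the $L$ layers, on the compact set of its inputs. □

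*Proof of Proposition 4(a).* We use standard facts about semialgebraic sets (Bochnak et al., 1998, Section 2.8). Their dimension does not increase under polynomial maps, and is preserved by injective polynomial maps and by closure. The dimension of a finite union is the largest dimension of its members.

*Step 1: a family of targets.* The tuples $(A_1,\dots,A_L)$ of rank-$k$ matrices form a semialgebraic manifold of dimension $d$. Put $F_i=A_i\cdots A_1$ and $H_i=A_L\cdots A_{i+1}$, with empty products equal to the identity. Let $g_{ij}$ be row $j$ of $F_i$. Let $\mathcal U$ be the open semialgebraic subset on which:

1. $F_L$ has rank $k$;
2. for $1\le i\le L$, the first column of $F_i$ has no zero entry and $H_i$ has no zero column;
3. the rows $g_{ij}$, over all $1\le i\le L$ and all $j$, are pairwise nonparallel.

To see that $\mathcal U$ is nonempty, write $A_i=U_iV_i$ with inner dimension $k$. Each requirement is Zariski open in the entries of the $U_i$ and $V_i$, so it suffices to satisfy them separately. Padded identity matrices satisfy condition 1, which also forces each $A_i$ to have rank $k$. All-ones matrices satisfy condition 2.

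For condition 3, take $(i',j')\ne(i,j)$ with $i'\le i$, and start from a point satisfying conditions 1 and 2. Varying row $j$ of $U_i$ leaves the nonzero row $g_{i'j'}$ fixed. Meanwhile $g_{ij}$ ranges over the row space of $V_iF_{i-1}$, which has dimension $k\ge2$. So the two rows can be made nonparallel.

For a tuple in $\mathcal U$, let $\rho_i$ be the vector of Euclidean norms of the rows of $F_i$, for $i\ge1$. Put $\rho_0=0$ and $b_i=\rho_i-A_i\rho_{i-1}$. Whenever all earlier pre-activations are nonnegative, the pre-activation of layer $i$ is $F_ix+\rho_i$. Near the origin all neurons are active, and the Jacobian is $J_0=F_L$.

At the unit vector $x_{ij}=-g_{ij}^T/\|g_{ij}\|$, neuron $(i,j)$ has pre-activation zero. All other pre-activations are positive, by condition 3 and Cauchy–Schwarz. At $(1+\delta)x_{ij}$, for small $\delta>0$, that neuron has negative pre-activation and the others remain positive by continuity. So on some open ball in $\mathcal X$ the network is affine with Jacobian

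$$J_{ij}=J_0-(H_ie_j)\,g_{ij}.\tag{4}$$

Let $\mathbf J$ be the tuple consisting of $J_0$ and all $J_{ij}$ with $i<L$.

*Step 2: recovering the weights.* Let $\nu=n_1+\dots+n_{L-1}$, and let $\mathbf t\in\mathbb R^\nu$ list the first columns of $F_1,\dots,F_{L-1}$. We show that the polynomial map $(A_1,\dots,A_L)\mapsto(\mathbf J,\mathbf t)$ is injective on $\mathcal U$.

By (4) and condition 2, the first column of $J_0-J_{ij}$ and the first entry of $g_{ij}$ determine $H_ie_j$. This vector is nonzero, so $J_0-J_{ij}$ then determines $g_{ij}$. We thus know $F_i$ and $H_i$ for $1\le i<L$, as well as $F_L=H_0=J_0$.

By condition 1, $J_0=(H_iU_i)(V_iF_{i-1})$ is a full-rank factorization. Its Moore–Penrose inverse is therefore $J_0^+=(V_iF_{i-1})^+(H_iU_i)^+$, and

$$F_i\,J_0^+H_{i-1}=U_i(V_iF_{i-1})\,J_0^+\,(H_iU_i)V_i=U_iV_i=A_i .$$

This proves injectivity.

*Step 3: Jacobians of limits of DC networks.* On the set of inputs with a given activation pattern, a DC network is affine. Its linear part is the upper left $n_L\times n_0$ block of

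$$\Sigma_mD_mC_m\cdots\Sigma_1D_1C_1,$$

where the $\Sigma_i$ are diagonal matrices of zeros and ones. Consider the tuples of such blocks, indexed like $\mathbf J$, whose members share the $D_i$ and $C_i$ but may have different patterns. They form a finite union of polynomial images of $\mathbb R^{2Nm}$. Their closure $\mathcal Z_{N,m}$ has dimension at most $2Nm$.

Suppose that a DC network of width $N$ and depth $m$ is within $\epsilon$ of the target on $\mathcal X$. Let $O$ be one of the balls of Step 1. Some activation pattern occurs on a subset of $O$ of volume at least $2^{-Nm}\operatorname{vol}(O)$, and both networks are affine on this subset.

If a row of the difference of their linear parts has norm $\theta>0$, the subset lies in a slab of thickness $2\epsilon/\theta$. Comparing volumes gives $\theta\le c\epsilon$, where $c$ depends only on $O$, $N$ and $m$. This holds for each of the finitely many balls. Letting $\epsilon\to0$, we conclude that $\mathbf J\in\mathcal Z_{N,m}$ whenever the target is a uniform limit of such networks.

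*Step 4: counting dimensions.* By Step 2, the points of $\mathcal U$ with $\mathbf J\in\mathcal Z_{N,m}$ form a semialgebraic set of dimension at most $2Nm+\nu$. If $2Nm+\nu<d$, this set has measure zero in $\mathcal U$. There are countably many pairs $(N,m)$, so some point of $\mathcal U$ avoids all these null sets. For the corresponding network, Step 3 forces $2Nm\ge d-\nu$. Finally, $\nu\le(L-1)N$. □

*Proof of Proposition 4(b).* Let $\tau:[0,1]\to[0,1]$ interpolate linearly the values $\tau(j/n)=j\bmod2$. Then $\tau(t)=\sum_{j=0}^{n-1}w_j\,\mathrm{ReLU}(t-j/n)$ for some $w\in\mathbb R^n$. Take $A_1=\mathbf 1e_0^T$, take $A_i=\mathbf 1w^T$ for $i>1$, and let every bias vector be $(-j/n)_{0\le j<n}$.

At the input $te_0$, with $0\le t\le1$, the first output is the $(L-1)$-fold iterate of $\tau$ at $t$. This function moves alternately from $0$ to $1$ and from $1$ to $0$ on $n^{L-1}$ consecutive intervals. A continuous piecewise affine function within distance less than $1/2$ of it has a piece with slope of the corresponding sign in each interval. It therefore has at least $n^{L-1}$ pieces.

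Along a line, a ReLU layer of width $N$ splits each affine piece into at most $N+1$ pieces. Hence $(N+1)^m\ge n^{L-1}$. □
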